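# The Size of the "More for Less"-Paradox in Random Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost matrices that are immune against the "more for less"-paradox are known, and they are very special. This paper determines how much the paradox saves when the costs are independent exponential random variables of mean 1. We compute the limit of the optimal cost of an $m\times n$ transportation problem, both with and without permission to ship more than is required. Here $m/n$ tends to a positive constant, and supplies and demands have arbitrary limit distributions, with convergent second moments.

In the second part we show that in $n\times n$ problems shipping more lowers the expected cost by a fraction of at least $1-6(W^2+2W)/\pi^2-o(1)=0.1148\ldots-o(1)$, where $We^W=1$. This holds uniformly for all supply and demand vectors that do not depend on the costs. The constant is best possible, and the assignment problem attains it.

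**Keywords:** transportation paradox - random transportation problem - random assignment problem - edge cover - cavity method

## 1 Introduction

A transportation problem consists of a nonnegative $m\times n$ cost matrix $C=(c_{ij})$ and of nonnegative supplies $a=(a_i)$ and demands $b=(b_j)$ with equal sums. Its optimal value is

$$\mathrm{TP}(C,a,b)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_j x_{ij}=a_i,\ \ \sum_i x_{ij}=b_j,\ \ x\ge0\Big\}.$$

Charnes & Klingman [3] and Szwarc [16] observed that this value can drop when supplies and demands are raised. The lowest cost that can be reached in this way is the value of the *overshipment problem*

$$\mathrm{OP}(C,a,b)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_j x_{ij}\ge a_i,\ \ \sum_i x_{ij}\ge b_j,\ \ x\ge0\Big\}.$$

So $1-\mathrm{OP}/\mathrm{TP}$ measures the size of the paradox, and $C$ is *immune* if $\mathrm{OP}=\mathrm{TP}$ for all $a$ and $b$. Put $d_i=\min_j c_{ij}$ and $e_j=\min_i c_{ij}$.

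**Theorem 1.1 (Deineko, Klinz, Woeginger [4])** *$C$ is immune if and only if $c_{ij}\le d_i+e_j$ for all $i,j$.*

This form of the condition is the one used by Althoefer & Schaefer [2]. They carried the theorem over, in a weaker sense, to infinitely many sources and sinks. They also showed that for an immune matrix every feasible plan is optimal up to a factor 2. Thus immunity is confined to problems in which there is little to optimize, and it remains to find out how large the paradox is in a typical problem. Finke [7] studied this by experiment. For random $100\times100$ instances he found an average saving of 18.6 percent (see Storøy [15]).

*From now on the $c_{ij}$ are independent exponential random variables of mean 1, and $a$ and $b$ are deterministic.* For the assignment problem, where $m=n$ and $a=b=\mathbf 1=(1,\dots,1)$, the answer is known. Let $W=0.567143\ldots$ solve $We^W=1$, and put

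$$\zeta=\frac{\pi^2}{6}=1.644934\ldots,\qquad \gamma=W^2+2W=1.455938\ldots,\qquad \rho=\frac\gamma\zeta=0.885104\ldots$$

**Theorem 1.2 (Aldous [1]; Hessler, Wästlund [10])** *As $n\to\infty$, $\mathrm E\,\mathrm{TP}(C,\mathbf 1,\mathbf 1)\to\zeta$ and $\mathrm E\,\mathrm{OP}(C,\mathbf 1,\mathbf 1)\to\gamma$.*

The first limit had been predicted by Mézard & Parisi [14]. Wästlund [17] extended it to integer capacities at the vertices, with each edge carrying at most one unit; see also [6] for sparse graphs. Leconte, Lelarge & Massoulié [12] allow larger integer loads on the edges, but have no costs. For Dirichlet masses on one side there is an exact averaging identity of Xu [19]. We know of no earlier formula for either limit with general supplies and demands, and of no earlier bound on the saving that covers all of them.

Section 2 determines the limits of TP and OP when $m/n$ has a positive limit and supplies and demands converge in distribution together with their second moments (Theorem 2.1). Section 3 shows that among all $n\times n$ problems the assignment problem is asymptotically the least paradoxical one: for large $n$, overshipment saves more than 11.48 percent of the expected cost, whatever $a$ and $b$ are (Theorem 3.1). Section 4 collects some further remarks.

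Several tools are borrowed. The passage to a Poisson tree is due to Aldous [1]. Penalties, extreme boundary conditions and a conservation law were used for matchings by Wästlund [18]; see also [8]. Convex messages for flow problems appear in [9]. The new steps are a closed system of equations for real loads, the conservation law for that system, and the dual construction of Section 3.

## 2 The Limit Costs with and without Overshipment

### 2.1 The Limit Theorem

A sequence of instances with $n\to\infty$ is called *regular* if

- $m/n\to\alpha\in(0,\infty)$, and
- the empirical distributions of the $a_i$ and of the $b_j$ converge weakly, and with their second moments, to the laws of square integrable random variables $A$ and $B$, where $\mathrm EB>0$.

Since supplies and demands have equal sums, $\alpha\,\mathrm EA=\mathrm EB$.

A *tail function* is a nonincreasing, bounded, integrable function $F:(0,\infty)\to[0,\infty)$. Functions that agree almost everywhere are identified. We write $\|F\|=\int_0^\infty|F|$ and $\langle F,G\rangle=\int_0^\infty FG$. Let $S(F)$ be the sum of the points of a Poisson process on $(0,\infty)$ that has on average $F(t)$ points above $t$. With $S(F)$ independent of $A$, define the tail function

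$$R_AF(t)=\Pr\big(A-S(F)>t\big),$$

and define $R_BF$ likewise.

**Theorem 2.1** *Let a regular sequence of instances be given.*

*(a) For each $\theta>0$ there is exactly one family of tail functions $F_p=F_p^\theta$, $G_p=G_p^\theta$ with*

$$F_p=\alpha\int_p^\theta R_AG_s\,ds,\qquad G_p=\int_{-\theta}^pR_BF_s\,ds\qquad(-\theta\le p\le\theta).\tag{2.1}$$

*$\mathrm{TP}(C,a,b)$ converges in $L^1$ to the finite constant*

$$\tau=2\int_0^\infty\|R_BF^\theta_{-\theta}\|\,d\theta .$$

*(b) There is exactly one pair of tail functions with $F=\alpha R_AG$ and $G=\alpha^{-1}R_BF$. $\mathrm{OP}(C,a,b)$ converges in $L^1$ to*

$$\omega=\int_0^\infty(F+G+FG)\,dt .$$

Both systems can be solved by iteration from zero. If $A$ and $B$ take values in $\{0,\dots,K\}$, all functions are constant between consecutive integers, and (2.1) becomes a system of $2K$ ordinary differential equations.

Two examples, both with $\alpha=1$:

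- Let $A=B=1$. Define $\xi\in(0,1)$ by $\xi=e^{-(1+\xi)\theta}$, and put
$$\Lambda_\theta(p)=\ln\frac{1+e^{(1+\xi)p}}{1+\xi}.\tag{2.2}$$
Then $\Lambda_\theta(-\theta)=0$ and $\Lambda_\theta'(p)=e^{-\Lambda_\theta(-p)}$. So $G_p=F_{-p}=\Lambda_\theta(p)1_{(0,1)}$ solves (2.1), and $\|R_BF_{-\theta}\|=\xi$. Hence $\tau=2\int_0^1\frac{-\ln\xi}{1+\xi}\,d\xi=\zeta$. In (b) we get $F=G=W1_{(0,1)}$ and $\omega=\gamma$. This agrees with Theorem 1.2.
- Let $A$ and $B$ be exponential with mean 1. Then $R_A$ maps $\lambda e^{-t}$ to $e^{-\lambda/2}e^{-t}$, so (2.1) reduces to the previous system at half speed, and $\tau=2\zeta$. Moreover $\omega=2\lambda+\lambda^2/2=1.654\ldots$, where $\lambda=e^{-\lambda/2}$. The paradox saves 49.7 percent.

The proof of Theorem 2.1 is given in Subsection 2.4, after some auxiliary results.

### 2.2 Solving the Equations

**Lemma 2.2** *Let $F,G$ be tail functions, $H_s=(1-s)F+sG$ and $Z_s=A-S(H_s)$.*

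*(i) $e^{-\|F\|_\infty}\Pr(A>t)\le R_AF(t)\le\Pr(A>t)$. If $F\le G$, then $R_AF\ge R_AG$.*

*(ii) $\|R_AF-R_AG\|\le\sup_s\Pr(Z_s>0)\cdot\|F-G\|$, and the same holds for $\|\cdot\|_\infty$.*

*(iii) $\|R_AF\|-\|R_AG\|=\int_0^1\langle G-F,R_AH_s\rangle\,ds$.*

**Proof:**
The bounds in (i) hold because $S(F)\ge0$, with equality with probability $e^{-\|F\|_\infty}$.

Let $\nu_F,\nu_G$ be the two finite intensity measures. For a bounded function $\Phi$, termwise differentiation of the Poisson series gives (cf. [11, Chapter 19])

$$\frac{d}{ds}\mathrm E\,\Phi(Z_s)=\int\mathrm E\big[\Phi(Z_s-x)-\Phi(Z_s)\big]\,(\nu_G-\nu_F)(dx).$$

Take $\Phi=1_{(t,\infty)}$. The bracket is $-1$ if $0<Z_s-t\le x$, and 0 otherwise. With the left-continuous versions of $F$ and $G$ we obtain

$$R_AF(t)-R_AG(t)=\int_0^1\mathrm E\big[(G-F)(Z_s-t)\,;\,Z_s>t\big]\,ds .$$

This gives the monotonicity in (i) and the bound for $\|\cdot\|_\infty$. Integration over $t$, with and without absolute values, gives the rest. ■

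By (ii) and (iii),

$$\Big|\,\|R_AG\|-\|R_AF\|+\langle G-F,R_AF\rangle\Big|\le\|G-F\|\,\|G-F\|_\infty .\tag{2.3}$$

So $-R_AF$ is the gradient of $\|R_AF\|$. This makes (2.1) a Hamiltonian system.

**Lemma 2.3** *System (2.1) has exactly one solution. Alternating iteration of its two equations converges to it, starting from $G=0$ or from $F=0$. The solution satisfies*

$$\alpha\|R_AG_\theta\|=\|R_BF_{-\theta}\|.\tag{2.4}$$

**Proof:**
By Lemma 2.2, any solution is continuously differentiable in $p$ in both norms. By (2.3),

$$\frac d{dp}\big(\alpha\|R_AG_p\|+\|R_BF_p\|\big)=-\alpha\langle R_BF_p,R_AG_p\rangle+\alpha\langle R_AG_p,R_BF_p\rangle=0 .$$

Compare $p=\theta$ with $p=-\theta$. Since $F_\theta=G_{-\theta}=0$ and $\alpha\mathrm EA=\mathrm EB$, every solution satisfies (2.4).

Both maps in (2.1) reverse the order. Hence the iteration from $G=0$ converges monotonically to a pair $(F^+,G^-)$, and the iteration from $F=0$ to a pair $(F^-,G^+)$. By dominated convergence and Lemma 2.2(ii), both pairs are solutions. By induction, every solution has $F^-\le F\le F^+$ and $G^-\le G\le G^+$. Now (2.4) yields

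$$\alpha\|R_AG^+_\theta\|\le\alpha\|R_AG^-_\theta\|=\|R_BF^+_{-\theta}\|\le\|R_BF^-_{-\theta}\|=\alpha\|R_AG^+_\theta\| ,$$

so equality holds throughout. By Lemma 2.2(i) and (iii), $G^+_\theta=G^-_\theta$ on the set $I=\{t:\Pr(A>t)>0\}$. The difference $G^+_p-G^-_p$ is nonnegative and nondecreasing in $p$, so it vanishes on $I$ for every $p$. The same two parts of Lemma 2.2 now give $R_AG^+_p=R_AG^-_p$. Therefore $F^+=F^-$, and then $G^+=G^-$. ■

**Lemma 2.4** *For $0\le\theta\le\infty$ the system*

$$F=\alpha(1-e^{-\theta})R_AG,\qquad G=\alpha^{-1}(1-e^{-\alpha\theta})R_BF\tag{2.5}$$

*has exactly one solution $(F^\theta,G^\theta)$, and iteration converges to it from any start. The function $\omega(\theta)=\|F^\theta\|+\|G^\theta\|+\langle F^\theta,G^\theta\rangle$ is continuous on $[0,\infty]$, and*

$$\omega'(\theta)=\alpha e^{-\theta}\|R_AG^\theta\|+e^{-\alpha\theta}\|R_BF^\theta\| .\tag{2.6}$$

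**Proof:**
By Lemma 2.2(ii), the composed map $F\mapsto G\mapsto F$ has Lipschitz constant at most $1-e^{-\theta}$ in both norms. For $\theta\ge1$ we need a uniform constant. After one step $F\le\alpha$, and then

$$G(t)\ge G_*(t):=\alpha^{-1}(1-e^{-\alpha})e^{-\alpha}\Pr(B>t).$$

So the constant is at most $\Pr(A>S(G_*))$. This is less than 1, since $G_*\ne0$ makes $S(G_*)$ unbounded. Thus the maps are contractions on $\{F\le\alpha\}$, uniformly in $\theta\in[0,\infty]$. The fixed point is unique, Lipschitz in $\theta$ in both norms, and continuous at $\infty$.

The number $\omega(\theta)$ is the value at $(F^\theta,G^\theta)$ of

$$\Psi(\theta,F,G)=\alpha(1-e^{-\theta})\|R_AG\|+\alpha^{-1}(1-e^{-\alpha\theta})\|R_BF\|+\langle F,G\rangle .$$

By (2.3) and (2.5), the first order terms in $F$ and $G$ vanish there. Hence $\omega'=\partial\Psi/\partial\theta$, which is (2.6). ■

### 2.3 Problems with a Penalty for Shortage

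View sources and sinks as the vertices of a complete bipartite graph with edge lengths $\ell_{ij}=nc_{ij}$. Let $k_v$ be the supply or demand of vertex $v$, and let $x(v)$ be the total load on its edges. We allow a *shortage* $(k_v-x(v))^+$ at the price $\theta$ per unit, and consider

$$\frac1n\min_{x\ge0}\Big(\sum_{i,j}\ell_{ij}x_{ij}+\sum_v\varphi\big(k_v-x(v)\big)\Big).\tag{2.7}$$

Here $\varphi(y)=\theta y$ for $y\ge0$. For $y<0$ there are two cases: $\varphi(y)=\infty$ in *Case T*, and $\varphi(y)=0$ in *Case O*. Call the two values $T_\theta$ and $O_\theta$. Clearly $T_\theta\le\mathrm{TP}$ and $O_\theta\le\mathrm{OP}$. Almost surely, optimal solutions use only the graph $\Gamma$ of edges with $\ell_{ij}<2\theta$.

First we solve (2.7), without the factor $1/n$, on a finite rooted tree. Let $\ell_z$ be the length of the edge from $z$ to its parent. Let $h_v(t)$ be the optimal cost in the subtree of $v$ when the parent edge carries $t\ge0$ units free of charge:

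$$h_v(t)=\min_{t_z\ge0}\Big[\varphi\Big(k_v-t-\sum_zt_z\Big)+\sum_z\big(\ell_zt_z+h_z(t_z)\big)\Big].$$

The sums run over the children $z$ of $v$. The function $h_v$ is convex and piecewise linear. Let $q_v(p)$ be the minimizer of $pt+h_v(t)$, with $q_v(p)=\infty$ if this expression is unbounded below. So $q_v(p)$ is the amount that $v$ orders at the price $p$. It is unique for all but finitely many $p$, and it is nonincreasing in $p$.

**Lemma 2.5** *We have $q_v(p)=0$ for $p>\theta$, and in Case O we have $q_v(p)=\infty$ for $p<0$. For all other $p$, with finitely many exceptions,*

$$q_v(p)=\Big(k_v-\sum_zq_z(\ell_z-p)\Big)^+ .\tag{2.8}$$

*In every optimal solution the shortage of the root equals the right side of (2.8) at $p=\theta$, for some choice of the minimizers $q_z$.*

**Proof:**
The first claim follows from $h_v(t)\ge h_v(0)-\theta t$. The second holds because $h_v$ is nonincreasing in Case O.

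For the other $p<\theta$, fix the $t_z$ and put $s=\sum t_z$. The best $t$ is $(k_v-s)^+$. It remains to minimize

$$J=p\,(k_v-s)^++\sum_z\big(\ell_zt_z+h_z(t_z)\big),$$

where $J=\infty$ for $s>k_v$ in Case T. Compare this with the convex function

$$J_0=pk_v+\sum_z\big((\ell_z-p)t_z+h_z(t_z)\big).$$

We have $J\ge J_0$, with equality for $s\le k_v$. A minimizer of $J$ with $s<k_v$ is a local, and hence a global, minimizer of $J_0$. So it has $t_z=q_z(\ell_z-p)$. Conversely, if $J_0$ has a minimizer with $s<k_v$, then every minimizer of $J$ minimizes $J_0$. This proves (2.8). The problem at the root is to minimize $J$ with $p=\theta$, and the same argument applies. ■

**Lemma 2.6** *For a regular sequence and fixed $\theta$ we have, in $L^1$,*

$$T_\theta\to\tau(\theta):=2\int_0^\theta\|R_BF^s_{-s}\|\,ds\qquad\text{and}\qquad O_\theta\to\omega(\theta).$$

**Proof:**
Let $N_\theta$ be the total shortage of an optimal solution. The value (2.7) is concave in $\theta$, vanishes at 0, and has the supergradient $N_\theta/n$. So it equals $\frac1n\int_0^\theta N_s\,ds$. We determine the limit of $\mathrm EN_\theta/n$.

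*Local bounds.* The ball of radius $r$ in $\Gamma$ around a random source or sink converges in distribution to the first $r$ levels of a Poisson tree. In this tree the lengths of the edges to the children of a vertex form a Poisson process on $(0,2\theta)$. Its rate is 1 at a source and $\alpha$ at a sink. The numbers $k_v$ are independent copies of $A$ or $B$.

Suppose the ball is a tree, and freeze an optimal solution outside it. What remains is optimal on the tree, with reduced values $k_v$ at depth $r$. At this depth we therefore have $0\le q_v(p)\le k_v$ in the range of (2.8). Insert these two bounds into (2.8), which reverses the order. For each $q_v$ we get a lower and an upper bound. Both are nonincreasing step functions that depend only on the subtree of $v$.

For a child $z$ of the root, $\ell_z-\theta$ is almost surely not a jump point of these bounds. So Lemma 2.5 also bounds the shortage of the root. The bounds on the shortage are at most $k_{\rm root}$, and they are continuous at almost every realization of the tree. Hence their expectations converge to those in the Poisson tree.

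For one of the bounds at a given level, let $f_p(t)$ and $g_p(t)$ denote $\Pr(q(p)>t)$ at a source and at a sink, respectively.

*Case T.* For $|p|\le\theta$ put $G_p=\int_{-p}^\theta g_s\,ds$ and $F_p=\alpha\int_p^\theta f_s\,ds$. By the marking theorem for Poisson processes, the sum in (2.8) has the law of $S(G_p)$ at a source with price $p$. It has the law of $S(F_p)$ at a sink with price $-p$. One level higher we thus get $f_p=R_AG_p$ and $g_{-p}=R_BF_p$.

This is the iteration of (2.1), and the boundary values $0$ and $k_v$ correspond to the two starts in Lemma 2.3. Let $n\to\infty$ and then $r\to\infty$. With (2.4) we obtain

$$\mathrm EN_\theta/n\to\alpha\|R_AG_\theta\|+\|R_BF_{-\theta}\|=2\|R_BF_{-\theta}\| .$$

*Case O.* Put $G=\int_0^\theta g_s\,ds$ and $F=\alpha\int_0^\theta f_s\,ds$, and let $0<p\le\theta$. A child with $\ell_z<p$ makes the sum in (2.8) infinite. A source has no such child with probability $e^{-p}$, and its other children independently contribute $S(G)$. So one level higher $f_p=e^{-p}R_AG$, and likewise $g_p=e^{-\alpha p}R_BF$. This is the iteration of (2.5). By Lemma 2.4, $\mathrm EN_\theta/n\to\omega'(\theta)$.

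Since $N_\theta/n$ is bounded, the expectations of $T_\theta$ and $O_\theta$ converge as claimed.

*Concentration.* Resampling one entry $c_{ij}$ changes (2.7) by at most $\theta(a_i+b_j)/n$. It changes nothing unless the old or the new length is below $2\theta$, which has probability at most $4\theta/n$. By the Efron–Stein inequality the variance is at most $2\theta^3n^{-3}\sum_{i,j}(a_i+b_j)^2=O(1/n)$. ■

### 2.4 Removing the Penalty

We use a result of Dyer, Frieze & McDiarmid [5]. Consider a linear program in nonnegative variables with $k$ fixed equations and independent exponential costs of mean 1. Its expected minimum is at most the sum of the $k$ largest coordinates of any fixed feasible solution. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 2.7** *Let $a',b'$ be supply and demand vectors with sum $M'>0$, and let $h>0$. Call an entry large if it exceeds $h$. If the large entries of $a'$ and $b'$ together sum to at most $M'/4$, then*

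$$\mathrm E\,\mathrm{TP}(C,a',b')\le\frac{3|a'|^2+3|b'|^2+2(m+n)h^2}{M'} .$$

**Proof:**
The large sources take turns. Source $i$ fills the remaining demands $s_j\le h$ of the small sinks in the order of increasing $c_{ij}$, until it has shipped $a'_i$. The $s_j$ do not depend on row $i$, and $\sum s_j\ge\frac34M'+a'_i$.

Put $Y(t)=\sum_js_j1\{c_{ij}\le t\}$, and let $t^*$ be the first time at which $Y\ge a'_i$. The process $Y(t)-\int_0^t(\sum_js_j-Y)$ is a martingale. Before $t^*$ the integrand is at least $\frac34M'$, and $Y(t^*)\le a'_i+h\le2a'_i$. Optional stopping gives $\mathrm Et^*\le8a'_i/(3M')$. Source $i$ pays at most $a'_it^*$, and so at most $3(a'_i)^2/M'$ on average.

Serve the large sinks from the small sources in the same way. What is left is a problem between small sources and small sinks, whose costs have not been inspected. Its total supply is at least $\frac34M'$. The plan proportional to the product of its marginals has entries at most $4h^2/(3M')$. Now apply [5]. ■

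**Proof of Theorem 2.1:**
Existence and uniqueness were shown in Lemmas 2.3 and 2.4. By Lemma 2.6 it suffices to show that $\mathrm E\,\mathrm{TP}$ is bounded, and that $\limsup_n\mathrm E(\mathrm{OP}-O_\theta)$ and $\limsup_n\mathrm E(\mathrm{TP}-T_\theta)$ tend to 0 as $\theta\to\infty$. Let $M=\sum a_i$.

In Case O, cover each shortage along the cheapest edge of its vertex. This gives

$$\mathrm E(\mathrm{OP}-O_\theta)\le\frac Mn\Big(e^{-\theta}+\frac nm\,e^{-\theta m/n}\Big),$$

and (b) follows.

In Case T, choose $K>0$ such that, for large $n$, the entries of $a$ and $b$ above $K$ sum to at most $M/8$. Lemma 2.7 gives $\mathrm E\,\mathrm{TP}\le K_1$ for a constant $K_1$. Hence $\mathrm EN_\theta/n\le K_1/\theta$.

Fix $\eta,\sigma\in(0,1)$, and write $c_{ij}=\min\{c'_{ij}/(1-\eta),\,c''_{ij}/\eta\}$ with independent copies $C',C''$ of $C$. Let $x$ be optimal in (2.7) for $C'$, with shortages $r_i$ at the sources and $s_j$ at the sinks. The partial plan $(1-\sigma)x$ leaves

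$$a'=\sigma a+(1-\sigma)r,\qquad b'=\sigma b+(1-\sigma)s,\qquad M'\ge\sigma M .$$

Take $h=2\sigma K$. A large entry $a'_i$ is at most $2r_i$ if $a_i\le K$, and at most $\sigma a_i+r_i$ in any case. The same holds for $b'$. So the large entries sum to at most $2N_\theta+\sigma M/8$.

If $N_\theta\le\sigma M/16$, complete the plan by Lemma 2.7, applied to $C''$. Otherwise use an optimal plan for $(C'',a,b)$. With a constant $K_2$ that does not depend on $n,\theta,\sigma,\eta$ we get

$$\mathrm E\,\mathrm{TP}\le\frac{\mathrm ET_\theta}{1-\eta}+\frac{K_2}\eta\left(\sigma+\frac{\mathrm E(|r|^2+|s|^2)}{\sigma n}+\Pr\Big(N_\theta>\frac{\sigma M}{16}\Big)\right).$$

Let $n\to\infty$ and then $\theta\to\infty$. The probability tends to 0 by Markov's inequality. The middle term tends to 0 as well: we have $r_i^2\le Lr_i+a_i^21\{a_i>L\}$ for every $L$, likewise for $s_j$, and the squared supplies and demands are uniformly integrable. Finally let $\sigma\to0$ and then $\eta\to0$. This proves (a). ■

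## 3 The Assignment Problem is the Least Paradoxical One

In this section $m=n$. By scaling we may assume $\sum a_i=\sum b_j=n$. Nothing else is assumed about $a$ and $b$. Their distance from the assignment problem is measured by

$$\delta(a,b)=\frac1{n^2}\sum_{i,j}(a_i-b_j)^+=\frac1{2n^2}\sum_{i,j}|a_i-b_j| .$$

We have $0\le\delta\le1$, and $\delta=0$ only for $a=b=\mathbf 1$.

**Theorem 3.1** *There is a sequence $\varepsilon_n\to0$ such that for all nonnegative $a,b\in\mathbb R^n$ with sum $n$*

$$\mathrm E\,\mathrm{OP}(C,a,b)\le\rho\cdot\mathrm E\,\mathrm{TP}(C,a,b)-\frac{\delta(a,b)}{200}+\varepsilon_n .$$

*Consequently*

$$\lim_{n\to\infty}\ \max_{a,b}\ \frac{\mathrm E\,\mathrm{OP}(C,a,b)}{\mathrm E\,\mathrm{TP}(C,a,b)}=\frac{6\,(W^2+2W)}{\pi^2}=0.885104\ldots$$

The proof compares two slopes. As $\delta$ grows, the expected value of OP rises by at most $0.5441\,\delta$, while that of TP rises by at least $0.623\,\delta$, up to errors $o(1)$. We prove these two bounds first.

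### 3.1 An Upper Bound with Overshipment

**Theorem 3.2** *Let $\gamma_n=\mathrm E\,\mathrm{OP}(C,\mathbf 1,\mathbf 1)$. Then $\mathrm E\,\mathrm{OP}(C,a,b)\le\gamma_n+(2-\gamma_n)\,\delta(a,b)$.*

**Proof:**
Put $w_{ij}=d_i+e_j-c_{ij}$. Call $x\ge0$ a *partial plan* if its row sums are at most $a$ and its column sums are at most $b$. The classical reduction of edge covers to matchings gives

$$\mathrm{OP}(C,a,b)=\sum_ia_id_i+\sum_jb_je_j-\max_{x\text{ partial}}\ \sum_{i,j}w_{ij}x_{ij}.\tag{3.1}$$

For "$\le$", ship $x$ and cover each shortage along the cheapest edge of its vertex. For "$\ge$", let $y$ be an overshipment plan, and choose a maximal partial plan $x\le y$. Then $y-x$ covers the shortages of $x$, and none of its edges joins two vertices with a shortage. So $y-x$ costs at least $d_i$ or $e_j$ for each unit of shortage at $i$ or $j$.

For $a=b=\mathbf 1$ the maximum in (3.1) is attained by a matching. Let $\mu$ be chosen uniformly among the maximizing matchings. Since $\mathrm Ed_i=\mathrm Ee_j=1/n$, the expected weight of $\mu$ is $2-\gamma_n$. By symmetry,

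$$\mathrm E\big[w_{ij}\,;\,ij\in\mu\big]=(2-\gamma_n)/n^2\qquad\text{for all }i,j.$$

For general $a,b$ insert $x_{ij}=\min\{a_i,b_j\}1\{ij\in\mu\}$ into (3.1). As $n^{-2}\sum\min\{a_i,b_j\}=1-\delta$, we get $\mathrm E\,\mathrm{OP}\le2-(2-\gamma_n)(1-\delta)$. ■

### 3.2 A Lower Bound without Overshipment

**Theorem 3.3** *Uniformly in $a$ and $b$, $\ \mathrm E\,\mathrm{TP}(C,a,b)\ge\zeta+0.623\,\delta(a,b)-o(1)$.*

**Proof:**
We start from an optimal dual solution of the assignment problem, and shift it within each matched pair towards the partner with the larger quantity. Transposition does not change $\delta$. So we may assume that $a_i\ge b_j$ for at least half of all pairs $(i,j)$.

*The initial dual solution:*
Fix $\theta$ and consider Case T of (2.7) with all $k_v=1$. Its optimum is a matching $\pi$ in $\Gamma$, which is almost surely unique. For an induced subgraph $\Gamma'$ let $\mathrm{opt}(\Gamma')$ be the optimal value without the factor $1/n$, and put $X(z,\Gamma')=\mathrm{opt}(\Gamma')-\mathrm{opt}(\Gamma'-z)$. Distinguishing by the partner of $z$ gives

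$$X(z,\Gamma')=\min\Big\{\theta,\ \min_{z'\sim z}\big(\ell_{zz'}-X(z',\Gamma'-z)\big)\Big\}\in[-\theta,\theta].\tag{3.2}$$

The minimizing neighbor is the partner of $z$, and $z$ is unmatched if the minimum is $\theta$.

The dual program maximizes $\sum u_i+\sum v_j$ subject to

$$u_i+v_j\le\ell_{ij},\qquad u_i\le\theta,\qquad v_j\le\theta\qquad\text{for all }i,j.\tag{3.3}$$

By a theorem of Demange and Leonard (see [13]), a maximum weight bipartite matching problem has an optimal dual solution that gives every vertex on one chosen side its marginal contribution to the optimum. We apply this to the weights $2\theta-\ell_{ij}$. It yields an optimal solution of (3.3) with $u_i=X(i,\Gamma)$ for all sources $i$. By complementary slackness and (3.2), $v_j=X(j,\Gamma-i)$ if $j=\pi(i)$, and $v_j=\theta$ if $j$ is unmatched.

*Two rounds of shifts:*
Call a matched pair $(i,\pi(i))$ *active* if $a_i\ge b_{\pi(i)}$. For all active pairs simultaneously put

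$$u'_i=\min\Big\{\theta,\ \min_{j\ne\pi(i)}(\ell_{ij}-v_j)\Big\},\qquad v'_{\pi(i)}=\ell_{i\pi(i)}-u'_i ,$$

and keep all other values. Then $u'\ge u$ and $v'\le v$, and (3.3) remains valid, with equality on the edges of $\pi$. Repeat this step once. Altogether the value of an active source $i$ has then grown by

$$\Delta_i=\min\Big\{\theta,\ \min_{j\ne\pi(i)}(\ell_{ij}-v'_j)\Big\}-u_i\in[0,2\theta],$$

and the value of its partner has fallen by the same amount. Define $\Delta_i$ by this formula for every matched source, and put $\Delta_i=0$ for the others. Weak duality for $(C,a,b)$ gives

$$n\,\mathrm{TP}(C,a,b)\ge\sum_ia_iu_i+\sum_jb_jv_j+\sum_{i\text{ matched}}(a_i-b_{\pi(i)})^+\Delta_i .\tag{3.4}$$

Permute the entries of $a$ and of $b$ independently and uniformly at random. This does not change $\mathrm E\,\mathrm{TP}$. The first two sums in (3.4) together have expectation $\mathrm E\,\mathrm{opt}(\Gamma)$.

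Given $C$, the number $\Delta_i$ depends only on the activity of the other matched pairs that contain a neighbor of $i$ in $\Gamma$. It is nondecreasing in these activities. Let $D$ be the degree of $i$, and condition also on the entries at $i$ and $\pi(i)$. Compare sampling with and without replacement. Up to total variation $(D+1)^2/n$, those pairs are active independently, each with probability at least $\frac12$.

Let $g_{n,\theta}$ be the expectation of $\Delta_1$ when activity is decided by independent fair coins. It does not depend on $a$ or $b$. Since $\mathrm ED^2$ is bounded for fixed $\theta$, we obtain, uniformly in $a$ and $b$,

$$\mathrm E\,\mathrm{TP}(C,a,b)\ge\tfrac1n\mathrm E\,\mathrm{opt}(\Gamma)+g_{n,\theta}\,\delta(a,b)-O_\theta(1/n).$$

By Lemma 2.6 and the first example of Subsection 2.1, the first term tends to $\zeta$ when $n\to\infty$ and then $\theta\to\infty$. As $\delta\le1$, it remains to prove

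$$g:=\liminf_{\theta\to\infty}\ \liminf_{n\to\infty}\ g_{n,\theta}>0.623 .\tag{3.5}$$

*Passage to the tree:*
Take the infinite Poisson tree of rate 1, with root 1. For unit capacities, (2.8) is recursion (3.2), written for $q_z(p)=1\{p<X_z\}$. The boundary values $0$ and $1$ correspond to $-\theta$ and $\theta$. The resulting lower and upper bounds for $X_z$ are monotone in the depth of the boundary, and by Lemma 2.3 their limits have the same law. So the limits agree almost surely. Call the common limit $X_z$.

With $z'$ running over the children of $z$, we have, or define,

$$\begin{aligned}
X_z&=\min\{\theta,\ \text{smallest }\ell_{z'}-X_{z'}\},\\
Y_z&=\min\{\theta,\ \text{second smallest }\ell_{z'}-X_{z'}\},\\
U_z&=\min\{\theta,\ \text{smallest }\ell_{z'}-Y_{z'}\}.
\end{aligned}$$

Missing terms count as $\infty$. Toss a fair coin at $z$. If it shows heads and $X_z<\theta$, put $V_z=\min\{Y_z,\ \ell_k-U_k\}$, where $k$ is the child attaining $X_z$. Otherwise put $V_z=Y_z$. Then $-\theta\le U_z\le X_z\le V_z\le Y_z\le\theta$.

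Couple a large ball around source 1 in $\Gamma$ with the tree. Let $z$ be at bounded depth, and let $\Gamma'$ be $\Gamma$ without the parent of $z$ and possibly without a sibling of $z$. Unfolding (3.2) to the boundary of the ball shows that $X(z,\Gamma')=X_z+o(1)$ in probability. Likewise $u_1=X_1+o(1)$. Ties have probability 0 in the tree, so the minimizing children also agree, with probability tending to 1.

Let $j$ be a sink at depth 1 or 3 that is not matched to its parent. Either $j$ is unmatched, and $v_j=\theta=Y_j$. Or $j$ is matched to its best child $k$, and $v_j=X(j,\Gamma-k)\le Y_j+o(1)$, as we see by dropping the parent from (3.2).

Now let $j\ne\pi(1)$ have depth 1. If $j$ is matched to $k$ and this pair is active, the bound at depth 3 gives $u'_k\ge U_k-o(1)$. Hence $v'_j\le V_j+o(1)$ in all cases. Since $\Delta_1$ is bounded,

$$\liminf_ng_{n,\theta}\ge\mathrm E\Big(\min\Big\{\theta,\min_{j\ne\pi(1)}(\ell_j-V_j)\Big\}-X_1\Big)^+ ,\tag{3.6}$$

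where $\pi(1)$ now denotes the best child of the root.

*The distributions:*
For $Z\in\{X,Y,U,V\}$ and $|y|<\theta$, the number of children with $\ell_{z'}-Z_{z'}\le y$ is Poisson with mean

$$\Lambda_Z(y)=\int_{-y}^\theta\Pr(Z>s)\,ds .$$

Therefore, with all $\Lambda$'s evaluated at $y$,

$$\begin{aligned}
\Pr(X>y)&=e^{-\Lambda_X},&\Pr(Y>y)&=e^{-\Lambda_X}(1+\Lambda_X),\\
\Pr(U>y)&=e^{-\Lambda_Y},&\Pr(V>y)&=e^{-\Lambda_X}\big(1+\Lambda_X-\tfrac12\Lambda_U\big).
\end{aligned}\tag{3.7}$$

For the last formula, note that $V\le y<Y$ means the following: exactly one child has $\ell-X\le y$, this child even has $\ell-U\le y$, and the coin shows heads.

Suppose that exactly one child of the root has $\ell-V\le y$, and that this child also has $\ell-X\le y$. This event has probability $\Lambda_X(y)e^{-\Lambda_V(y)}$. The child is then $\pi(1)$, so $X_1\le y$, while the minimum in (3.6) exceeds $y$. Hence

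$$\liminf_ng_{n,\theta}\ge\int_{-\theta}^\theta\Lambda_X(y)\,e^{-\Lambda_V(y)}\,dy .$$

The function $\Lambda_X$ is given by (2.2). As $\theta\to\infty$ it tends to $\Lambda(y)=\ln(1+e^y)$, and $\Lambda_X(y)\ge y-\ln2$ for $y\ge0$. So all four tails in (3.7) decay exponentially, uniformly in $\theta$, and dominated convergence applies to $\Lambda_Y$, $\Lambda_U$ and $\Lambda_V$ in turn. Put $f=e^{-\Lambda}$, so that $\Lambda(y)=\int_{-y}^\infty f$. The limits of $\Lambda_Y$ and $\Lambda_V$ are $\Lambda+P$ and $\Lambda+P-\frac12Q$, where

$$P(y)=\int_{-y}^\infty f(s)\Lambda(s)\,ds,\qquad Q(y)=\int_{-y}^\infty f(s)\int_{-s}^\infty f(z)e^{-P(z)}\,dz\,ds .$$

Fatou's lemma gives

$$g\ge\int_{-\infty}^\infty f\Lambda\,e^{-P+Q/2}\,dy .\tag{3.8}$$

*Estimating the integral:*
The substitution $x=f(y)$ turns $f\Lambda\,dy$ into $\frac{-\ln x}{1-x}\,dx$ on $(0,1)$, which has total mass $\zeta$. Let $\mathrm E_*$ denote expectation under the probability measure $f\Lambda\,dy/\zeta$. Since $f(-y)=1-x$, we have $P=\zeta-\sum_{k\ge1}x^k/k^2$. Termwise integration and $\sum k^{-4}=\frac25\zeta^2$ give

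$$\kappa:=\mathrm E_*P=\zeta-\frac1\zeta\sum_{1\le k<l}\frac1{k^2l^2}=\frac7{10}\,\zeta=1.15145\ldots$$

Put $\bar P(z)=\Lambda(z)^{-1}\int_{-z}^\infty fP$. This is a weighted average of the increasing function $P$ over $(-z,\infty)$, so it decreases in $z$. By Fubini's theorem,

$$\mathrm E_*Q=\frac1\zeta\int_{-\infty}^\infty f(s)P(s)\int_{-s}^\infty f(z)e^{-P(z)}\,dz\,ds=\mathrm E_*\big[e^{-P}\bar P\big].$$

The same computation with 1 in place of $e^{-P}$ shows $\mathrm E_*\bar P=\kappa$. Both $e^{-P}$ and $\bar P$ are decreasing. So Chebyshev's correlation inequality and Jensen's inequality give $\mathrm E_*Q\ge\kappa e^{-\kappa}$. A second use of Jensen's inequality, in (3.8), yields

$$g\ge\zeta\exp\big(-\kappa+\tfrac12\kappa e^{-\kappa}\big)=0.6239\ldots$$

This proves (3.5), and with it Theorem 3.3. ■

### 3.3 Comparing the Two Bounds

**Proof of Theorem 3.1:**
We have $\gamma_n\to\gamma=\rho\zeta$ and $\delta\le1$. By Theorems 3.2 and 3.3, uniformly in $a$ and $b$,

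$$\rho\,\mathrm E\,\mathrm{TP}-\mathrm E\,\mathrm{OP}\ge\big(0.623\,\rho-(2-\gamma)\big)\,\delta-o(1).$$

Here $0.623\,\rho>0.5514$ and $2-\gamma<0.5441$, so the coefficient exceeds $1/200$. Since $\mathrm E\,\mathrm{TP}\ge\mathrm E\sum a_id_i=1$, the ratio is at most $\rho+o(1)$. For $a=b=\mathbf 1$ it tends to $\rho$ by Theorem 1.2. ■

For regular sequences the bound also holds for the individual instance.

**Corollary 3.4** *For a regular sequence with $m=n$, the saving $1-\mathrm{OP}/\mathrm{TP}$ converges in probability to $1-\omega/\tau\ge1-\rho$. Equality holds if and only if $A$ and $B$ are constant.*

**Proof:**
Rescale so that the total supply is $n$. Theorems 2.1 and 3.1 give the convergence, and $\omega\le\rho\tau-\mathrm E|A-B|/400$ for independent $A$ and $B$. The last term vanishes only if $A$ and $B$ are the same constant. In that case $\omega/\tau=\rho$. ■

## 4 Concluding Remarks

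- Theorems 2.1 and 3.1 also hold for costs that are uniform on $[0,1]$. Such costs can be written as $1-e^{-c_{ij}}$, which lies between $(1-\theta/n)\min\{c_{ij},2\theta/n\}$ and $c_{ij}$. So our upper bounds carry over. Our lower bounds $T_\theta$, $O_\theta$ and (3.4) are already valid for the costs $\min\{c_{ij},2\theta/n\}$.
- The saving has no upper bound below 100 percent. For $a=b=(n,0,\dots,0)$ we have $\mathrm E\,\mathrm{TP}=n$, whereas $\mathrm E\,\mathrm{OP}\le2$ by (3.1).
- Theorem 3.1 needs supplies and demands that do not depend on the costs. If all mass is placed in the row and the column of the smallest entry of $C$, there is no saving.
- Some condition on the shape is needed as well, since a matrix with one row is always immune. For $\alpha\ne1$, Theorem 2.1 gives the saving for each pair of distributions, but we do not know which pair minimizes it. We also do not know whether $a=b=\mathbf 1$ maximizes the ratio in Theorem 3.1 for every finite $n$.
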